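\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Nv}{\mathrm N}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assum}[theo]{Assumption}
\newtheorem{exam}[theo]{Example}
\newtheorem{alg}{Algorithm}

\title{Robust spectral gaps of Metropolis--Hastings algorithms for posteriors
concentrating along linear and nonlinear manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rudolf and Sprungk showed that two Hessian-based Metropolis--Hastings algorithms keep their acceptance rate and jump distance when a posterior with noise variance $1/n$ concentrates at a point or along a linear manifold. We pass from these quantities to the spectral gap, and from linear to nonlinear manifolds. For their random walk we characterize, under a tail condition, when the gap is robust, and we identify its limit. For their Crank--Nicolson algorithm the gap typically decays exponentially. Near a compact manifold of positive dimension, no Gaussian random walk has a robust gap, however its covariance depends on the state. We then construct an algorithm based on local Hessians whose gap has an explicit lower bound independent of both the noise level and the dimension. The manifold may be curved, unbounded and disconnected. A transition needs $\mathcal O(\log\log n)$ evaluations of the potential and its derivatives, and we prove that this order is optimal.
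\end{abstract}

\noindent\textbf{Classification.} Primary: 65C40; Secondary: 60J22, 62F15, 65C05.

\section{Introduction}

Posterior expectations are usually computed by averaging along a Markov chain, most often one generated by a Metropolis--Hastings (MH) algorithm. The spectral gap of the chain controls the error of these averages for all square integrable functions at once. One therefore wants proposals for which the gap does not degenerate as the problem gets harder. For growing dimension and fixed noise, the preconditioned Crank--Nicolson (pCN) proposal has this property under suitable conditions \cite{HSV}.

Accurate data cause a different difficulty. With a prior $\pi_0$ on $\R^d$ and a potential $U\colon\R^d\to[0,\infty)$, consider
\begin{equation}\label{eq:post}
\pi_n(\dd x):=\frac1{Z_n}e^{-nU(x)}\pi_0(\dd x),\qquad Z_n:=\int e^{-nU}\dd\pi_0,\qquad n\in\mathbb N .
\end{equation}
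These measures concentrate near the minimizers of $U$. When a nonlinear model has more parameters than observations, the minimizers typically form a curved manifold.

Rudolf and Sprungk \cite{RS} studied a random walk and a pCN proposal built from the Laplace approximation of $\pi_n$. Their main theorem \cite[Section 4.2]{RS} treats concentration at a point and, for Gaussian priors, along a linear manifold. It states that the average acceptance rate and the normalized expected squared jump distance converge to their values for a Gaussian target. They control the spectral gap only for exactly Gaussian targets, and they name nonlinear manifolds as a topic for future work.

Several later results concern the gap. The random walk bounds of Andrieu, Lee, Power and Wang \cite{ALPW} are uniform in $n$ for smooth, strongly log-concave targets with bounded condition number. For a nonconvex well, Son \cite{Son} obtains a bound that decays polynomially in $n$. Eg\'ea, Gu, Rudolf and Sprungk \cite{EGRS} give conditions under which a Laplace-based independence sampler has a gap tending to one, for finitely many isolated modes. The scaling analysis of ridged targets in \cite{BRTP} is rigorous for flat manifolds. For curved manifolds, Au, Graham and Thiery \cite{AGT} and Magnani \cite{Mag} designed samplers whose robustness is supported by experiments. We are not aware of an earlier noise-independent gap bound for an implementable sampler in that setting.

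\medskip\noindent\textbf{Contributions~}
We prove the following.
\begin{enumerate}
\item \textbf{Points and linear manifolds (Theorem \ref{thm:flat}).} Under a tail condition, the random walk of \cite{RS} has a robust gap if and only if $\nabla^2U$ has a negative eigenvalue at every non-minimizing critical point. If the critical points are nondegenerate, we obtain the limit of the gap. The gap of the pCN algorithm of \cite{RS} is exponentially small as soon as the third derivative of $U$ at the minimizer is nonzero.
\item \textbf{Gaussian proposals on curved manifolds (Theorem \ref{thm:nogo}).} Near a compact manifold of positive dimension, every proposal $\Nv(x,\Sigma_n(x))$ gives a gap of order at most $\sqrt{\log n/n}$. Deterioration of such proposals was observed numerically in \cite{AGT}.
\item \textbf{Main result (Theorem \ref{thm:main}).} A proposal based on conditional Laplace approximations gives a gap that is bounded below independently of $n$ and $d$, also for nonlinear manifolds. With a small addition it gives a robust gap for every target in the main theorem of \cite{RS} (Corollary \ref{cor:prior}).
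\item \textbf{Optimal cost (Theorem \ref{thm:cost}).} This algorithm uses $\mathcal O(\log\log n)$ evaluations per relaxation time. In the worst case no sampler does better.
\end{enumerate}

\noindent\textbf{Implications and Limitations~}
A robust gap implies the other three notions of robustness introduced in \cite{RS}. The first result shows that these notions really differ: the pCN algorithm can accept with probability tending to one while its gap collapses. The second shows that, on curved manifolds, local Hessians have to be used for more than the proposal covariance.

Our explicit bound is exponentially small in the codimension $m$ of the manifold, and the algorithm needs $m$ and bounds on the regularity constants of $U$. The dimension-free bound requires that the pCN step size $s=1$ is used with positive probability. For a fixed $s<1$ we prove robustness in $n$ only, under a tail condition.

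\medskip\noindent\textbf{Outline~}
Section \ref{sec:prelim} fixes notation and Section \ref{sec:kernels} defines the algorithms. Section \ref{sec:results} contains the four theorems and their proofs. The appendix develops the localization tools for Theorem \ref{thm:flat}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and $L^2$ norms, and $a\wedge b:=\min\{a,b\}$. Unless stated otherwise, $U$ is of class $C^2$ with infimum zero.

\paragraph{Measures for performance}
For a $\pi$-reversible kernel $K$, let $\gap(K)$ be one minus its norm on the centred functions in $L^2_\pi$, and let
\[
\E_K(f):=\frac12\iint(f(x)-f(y))^2K(x,\dd y)\pi(\dd x).
\]
Then $\gap(K)\le\inf_f\E_K(f)/\Var_\pi(f)$, with equality if $K$ is positive semi-definite.

\paragraph{Metropolis--Hastings algorithms}
For an MH kernel we have $\pi(\dd x)K(x,\dd y)=\nu(\dd x\,\dd y)+r_K(x)\pi(\dd x)\delta_x(\dd y)$. Here $\nu$ is the measure of accepted moves and $r_K\geq0$ is the rejection probability. The next lemma is a variant of a known positivity argument, cf.\ \cite{RU}.

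\begin{lem}\label{lem:pos}
Let $Q$ be a positive semi-definite kernel, reversible for a $\sigma$-finite measure $\mu$. Let $G_a(\dd x)$ be a probability kernel and let $W\ge0$ be integrable for $G_a(\dd x)\mu(\dd a)$. If
\begin{equation}\label{eq:flux}
\nu(\dd x\,\dd y)\propto\iint\big[W(a,x)\wedge W(a',y)\big]\,G_a(\dd x)\,G_{a'}(\dd y)\,Q(a,\dd a')\,\mu(\dd a),
\end{equation}
then $K$ is reversible and positive semi-definite.
\end{lem}
\begin{proof}
The measure $\nu$ is symmetric. For bounded $f$ put $F_t(a):=\int f(x)\mathbf 1_{\{W(a,x)>t\}}G_a(\dd x)$. Then $\iint f(x)f(y)\,\dd\nu$ is a positive multiple of $\int_0^\infty\langle F_t,QF_t\rangle_\mu\,\dd t\ge0$.
\end{proof}

Gaussian random walk and pCN proposals are positive semi-definite, since each is the square of a reversible kernel of the same type. Their MH kernels correspond to $G_a=\delta_a$.

\section{Concepts and Kernels for Concentration Robustness}\label{sec:kernels}

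\subsection{Robust Spectral Gaps}
Following \cite{RS}, $\pi_n$-reversible kernels $K_n$ have a \emph{robust spectral gap} if
\begin{equation}\label{eq:RSG}\tag{RSG}
\liminf_{n\to\infty}\gap(K_n)>0.
\end{equation}
The average acceptance rate is at least $\gap(K_n)/2$. The normalized squared jump distance $2\E_{K_n}(f)/\Var_{\pi_n}(f)$ of any $f$ is at least $2\gap(K_n)$. Every integrated autocorrelation time is at most $2/\gap(K_n)$. Thus \eqref{eq:RSG} makes all these quantities robust.

\subsection{Proposals Based on a Single Hessian}

\begin{assum}\label{as:flat}
Write $x=(x',x'')\in\R^m\times\R^{d-m}$ with $1\le m\le d$. The potential depends only on $x'$ and is regarded as a function on $\R^m$. The prior is $e^{-\Phi(x')}\dd x'\otimes\Nv(0,I_{d-m})$ with $\Phi\in C^2(\R^m)$. There is an $x_\star\in\R^m$ with
\[
U(x_\star)=0,\qquad H_\star:=\nabla^2U(x_\star)\succ0,\qquad \inf_{|x'-x_\star|>\varepsilon}U(x')>0\quad\forall\varepsilon>0.
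\]
Finally, $U_n:=U+\Phi/n$ has a minimizer $x_n$ with $H_n:=\nabla^2U_n(x_n)\succ0$, and $x_n\to x_\star$.
\end{assum}

The case $m=d$ is concentration at a point, for a prior with full support. The linear manifold case of \cite{RS} takes this form after whitening the prior and rotating, which does not change the gaps. With $\hat x_n:=(x_n,0)$ and $C_n:=(nH_n)^{-1}\oplus I_{d-m}$, the proposals of \cite{RS} are
\begin{align}
P_n(x,\cdot)&=\Nv(x,s^2C_n),&&s>0,\label{eq:RW}\\
P_n(x,\cdot)&=\Nv(\hat x_n+\rho(x-\hat x_n),s^2C_n),&&s\in(0,1],\quad\rho:=\sqrt{1-s^2}.\label{eq:pCN}
\end{align}
The gap is sensitive to the tails of the target, so for \eqref{eq:RW} we add the following condition.

\begin{assum}\label{as:tail}
There is a $c>0$ such that $|\nabla U_n(x')|\ge c\,(1+\|\nabla^2U_n(x')\|)$ whenever $n\geq1/c$ and $|x'|\geq1/c$.
\end{assum}

For a standard Gaussian prior this holds if $x'\cdot\nabla U(x')\ge0$ and $|\nabla U|\ge c(1+\|\nabla^2U\|)$ outside a compact set.

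\subsection{Proposals Based on Local Hessians}\label{sec:local}

Let $\pi_0=\Nv(0,I_d)$. Other priors are treated in Corollary \ref{cor:prior}. We think of $x$ as the whitened version of a parameter $\mathcal C^{1/2}x$ with prior covariance $0\prec \mathcal C\preceq I$, and put
\[
|x|_{\rm w}:=|\mathcal C^{1/2}x|\le|x|,\qquad \tau^2:=\operatorname{tr}\mathcal C .
\]
For discretizations of a Gaussian measure on a Hilbert space, $\tau$ is bounded in $d$. In fixed dimension one may take $\mathcal C=I$.

\begin{assum}\label{as:curved}
There are $m\in\{1,\dots,d\}$ and $\lambda,\Lambda,L,R,\delta,\zeta>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $U(x)\le\delta$, the $m$-th largest eigenvalue of $\nabla^2U(x)$ is at least $\lambda$.
\item[(b)] If $U(x)\le\delta$ and $|y-x|_{\rm w},|z-x|_{\rm w}\le R$, then
\[
|\nabla^2U(y)h|\le\Lambda|h|_{\rm w}\quad\forall h\in\R^d,\qquad\|\nabla^2U(y)-\nabla^2U(z)\|\le L|y-z|_{\rm w}.
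\]
\item[(c)] $Z_n\ge\zeta n^{-m/2}$ for all $n$.
\end{enumerate}
\end{assum}

No bound is imposed far from $\{U\le\delta\}$, so $U$ may have arbitrary further local minima.

\begin{exam}\label{ex:curved}
(i) Let $U\in C^3$ have a compact sublevel set $\{U\le\delta_0\}$, $\delta_0>0$. Suppose that $\{U=0\}$ is a finite disjoint union of compact submanifolds and that $\nabla^2U$ is nondegenerate in their normal directions. Let $m$ be the smallest codimension. Then (a) and (b) hold by compactness. Integration over an $n^{-1/2}$-neighbourhood of a component of codimension $m$ gives (c).

(ii) Let $U(x)=\frac12|F(\mathcal C^{1/2}x)|^2$, where $F\colon\R^d\to\R^m$ is the data residual. Suppose that the first three derivatives of $F$ are bounded by $B$, and that $DF\,\mathcal C\,DF^\top\succeq B^{-1}I$ wherever $|F|\le B^{-1}$. Since
\[
\nabla^2U=\mathcal C^{1/2}\Big(DF^\top DF+\sum_iF_i\nabla^2F_i\Big)\mathcal C^{1/2},
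\]
(a) and (b) hold with constants depending only on $m$ and $B$. Condition (c) says that the marginal likelihood $(n/2\pi)^{m/2}Z_n$ of the data stays away from zero. Suppose that for a set of $x''\in\R^{d-m}$ of prior probability at least $B^{-1}$, there is a zero $(x',x'')$ of $U$ with $|x'|\le B$. Integration over the ball of radius $n^{-1/2}$ around $x'$ then gives (c) with $\zeta=\zeta(m,B)$. None of these constants depends on $d$.
\end{exam}

The parameters of the algorithm are
\begin{equation}\label{eq:par}
r:=\min\Big\{\frac R4,\frac{\lambda}{32L},\sqrt{\frac\delta\lambda}\Big\},\quad
\sigma:=\frac{\lambda r}{3\Lambda\tau},\quad\beta:=\frac1{1+\sigma^2},\quad
k_n:=\big\lceil\log_2\log_2(4+4n\Lambda r^2)\big\rceil .
\end{equation}
For $a\in\R^d$, let $N_a$ be spanned by eigenvectors for the $m$ largest eigenvalues of $\nabla^2U(a)$, with ties broken measurably. Let $\Pi_a$ be the orthogonal projection onto $N_a$, and let $H_a$ be the restriction of $\nabla^2U(a)$ to $N_a$. For $w\in N_a^\perp$ we define two probability densities on $N_a$.
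\begin{itemize}
\item The \emph{prior component} $p_a$ is the density of $\Nv(\beta\Pi_aa,\beta\sigma^2I)$.
\item For the \emph{Laplace component} $\ell_{a,w}$, apply $k=k_n$ steps of Newton's minimization method to $N_a\ni v\mapsto U(w+v)$, starting at $v_0:=\Pi_aa$. If all steps are defined, $|v_k-v_0|\le4r$ and $H_a\succeq\frac\lambda2I$, let $\ell_{a,w}$ be the density of $\Nv(v_k,\frac4nH_a^{-1})$. Otherwise let $\ell_{a,w}:=p_a$.
\end{itemize}
Let $G_a$ be the law of $w+v$, where $w\sim\Nv(\beta(a-\Pi_aa),\beta\sigma^2I)$ on $N_a^\perp$ and, given $w$, $v$ has density $\frac12(p_a+\ell_{a,w})$. For $x=w+v\in N_a^\perp\oplus N_a$ put
\begin{equation}\label{eq:W}
W_n(a,x):=\frac{2e^{-nU(x)}p_a(v)}{p_a(v)+\ell_{a,w}(v)}\le2e^{-nU(x)} .
\end{equation}

\begin{alg}\label{alg}
Fix $s\in(0,1]$ and let $\rho=\sqrt{1-s^2}$. A transition from $x$ consists of four steps.
\begin{enumerate}
\item Draw $a\sim\Nv(x,\sigma^2I)$.
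\item Draw $a'\sim Q_s(a,\cdot):=\Nv(\rho a,s^2\beta^{-1}I)$.
\item Draw $y\sim G_{a'}$.
\item Move to $y$ with probability $1\wedge W_n(a',y)/W_n(a,x)$, and otherwise stay at $x$.
\end{enumerate}
\end{alg}

A transition evaluates $(U,\nabla U,\nabla^2U)$ at no more than $2k_n+4$ points. It needs no precomputed minimizer, exact projection or Jacobian determinant. For $U\equiv0$ it is a pCN step.

The ingredients have a history. Gaussian auxiliary variables as in step 1 are used in \cite{TP,LST}, and dominant Hessian eigenspaces in \cite{CLM}. A jump followed by optimization and a Gaussian perturbation is the idea of mode jumping \cite{TH}. Newton projections appear in \cite{ZHG,AGT}, and the prior component is a defensive mixture in the sense of \cite{Hes}.

\section{Concentration Robustness of the Spectral Gap}\label{sec:results}

\subsection{The case of points and linear manifolds}

For a continuous $V\colon\R^d\to\R$, let $\lambda_0(V)$ be the bottom of the spectrum of $I-K_V$ on $L^2(e^{-V}\dd u)$. Here $K_V$ is the Metropolis kernel with proposal $\Nv(u,s^2I)$ for the possibly infinite measure $e^{-V}\dd u$; see \eqref{eq:form}. Let $\gamma_s$ be the gap of $K_{V_G}$ for $V_G(u):=|u|^2/2$. It is positive \cite[Theorem 1]{ALPW}. Under Assumption \ref{as:flat} put
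\[
\mathcal Z:=\{z\in\R^m\setminus\{x_\star\}:\nabla U(z)=0\},\qquad
V_z(u):=\tfrac12u^\top\big(H_\star^{-1/2}\nabla^2U(z)H_\star^{-1/2}\oplus I_{d-m}\big)u .
\]

\begin{theo}[Spectral gaps for a single Hessian]\label{thm:flat}
Let Assumption \ref{as:flat} hold.
\begin{enumerate}
\item Let Assumption \ref{as:tail} hold and let $K_n$ use the proposal \eqref{eq:RW}. If $\nabla^2U(z)$ has a negative eigenvalue for every $z\in\mathcal Z$, then \eqref{eq:RSG} holds. Otherwise $\gap(K_n)\to0$. If all $\nabla^2U(z)$, $z\in\mathcal Z$, are invertible, then
\[
\lim_{n\to\infty}\gap(K_n)=\gamma_s\wedge\inf_{z\in\mathcal Z}\lambda_0(V_z).
\]
In particular, the limit is $\gamma_s$ if $\mathcal Z=\emptyset$.
\item Let $K_n$ use the proposal \eqref{eq:pCN}. If $U(z)<\frac12(z-x_\star)^\top H_\star(z-x_\star)$ for some $z\in\R^m$, then $\gap(K_n)\le Ce^{-cn}$ for some $c,C>0$. Such a $z$ exists if $U$ is $C^3$ near $x_\star$ and $\nabla^3U(x_\star)\ne0$.
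\end{enumerate}
\end{theo}

For example, take $d=1$, $\pi_0=\Nv(0,1)$ and the Poisson potential $U(x)=e^x-1-x$. The gap of the random walk tends to $\gamma_s$, and that of the pCN algorithm tends to zero. Part 2 with $s=1$ also shows why Gaussian domination conditions such as \cite[Assumption 3]{EGRS} matter for the Laplace independence sampler.

The proof of part 1 adapts the harmonic approximation of Schr\"odinger operators \cite{Sim} to the nonlocal Metropolis operator. For diffusions, the harmlessness of strict saddles within a well is known from \cite{MS}. The bijection $T_n(u):=\hat x_n+C_n^{1/2}u$ conjugates the random walk kernel $K_n$ to $K_{V_n}$, where
\[
V_n(u):=n\big[U_n(x_n+(nH_n)^{-1/2}u')-U_n(x_n)\big]+\tfrac12|u''|^2 .
\]
Let $\psi_n$ and $\psi$ be $e^{-V_n/2}$ and $e^{-V_G/2}$, normalized in $L^2(\R^d)$. Call a sequence of functions $\widetilde V_n$ \emph{steep} if $\widetilde V_n/b_n$ converges locally uniformly to a nonzero linear function for some numbers $b_n\to\infty$.

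\begin{lem}\label{lem:limits}
Let Assumption \ref{as:flat} hold. Convergence of potentials is meant locally uniformly.
\begin{enumerate}
\item[(a)] $V_n\to V_G$, and $\psi_n\to\psi$ in $L^2(\R^d)$.
\item[(b)] For $z\in\mathcal Z$ and $u_n:=T_n^{-1}(z,0)$ we have $|u_n|\to\infty$ and $V_n(u_n+\cdot)-V_n(u_n)\to V_z$.
\item[(c)] Under Assumption \ref{as:tail}, $\mathcal Z$ is compact. If $|u_n|\to\infty$, every subsequence of $V_n(u_n+\cdot)-V_n(u_n)$ has a further subsequence that is steep or converges to $u\mapsto V_z(u)+b\cdot u$ for some $z\in\mathcal Z$, $b\in\R^d$.
\end{enumerate}
\end{lem}
\begin{proof}
On a fixed ball $B_\star$ around $x_\star$, the $U_n$ are uniformly strongly convex for large $n$.

(a) Taylor's formula gives $V_n\to V_G$. On $T_n^{-1}(B_\star\times\R^{d-m})$ we have $V_n(u)\ge c|u|^2$. The integral of $e^{-V_n}$ over the complement is at most $Cn^{m/2}e^{-cn}$, because $U\geq c$ outside $B_\star$ and $nU_n(x_n)\le\Phi(x_\star)$. Hence $e^{-V_n}\to e^{-V_G}$ in $L^1$, which gives $\psi_n\to\psi$.

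(b) This follows from Taylor's formula, since $|\nabla V_n(u_n)|=|(nH_n)^{-1/2}\nabla\Phi(z)|\to0$.

(c) Letting $n\to\infty$ in Assumption \ref{as:tail} shows that the critical points of $U$ are bounded. As $x_\star$ is isolated among them, $\mathcal Z$ is compact. The assumption also gives $\|\nabla^2V_n\|\le C(1+n^{-1/2}|\nabla V_n|)$ on $\R^d$ for large $n$. By Gr\"onwall's inequality, for every $t>0$,
\[
\sup_{|h|\le t}\|\nabla^2V_n(u_n+h)\|\le C_t\big(1+n^{-1/2}|\nabla V_n(u_n)|\big).
\]
If $|\nabla V_n(u_n)|\to\infty$ along a subsequence, the right side is $o(|\nabla V_n(u_n)|)$. Extracting a convergent direction of the gradient gives a steep subsequence.

Otherwise we may assume $\nabla V_n(u_n)\to b$. Then $u_n''$ is bounded, so $|u_n'|\to\infty$. The points $y_n:=x_n+(nH_n)^{-1/2}u_n'$ satisfy $|\nabla U_n(y_n)|=\mathcal O(n^{-1/2})$. By Assumption \ref{as:tail} they are bounded, so a subsequence converges to a critical point $z$ of $U$. If $z=x_\star$, strong convexity would give $|y_n-x_n|=\mathcal O(n^{-1/2})$, contradicting $|u_n'|\to\infty$. Thus $z\in\mathcal Z$, and Taylor's formula gives the stated limit.
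\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
\emph{Part 1, upper bound.} With the form $E_V$ from \eqref{eq:form}, Lemma \ref{lem:pos} gives
\[
\gap(K_n)=\inf_g\frac{E_{V_n}(g)}{\|g\|^2-\langle g,\psi_n\rangle^2}=\inf_{\|g\|=1,\ g\perp\psi_n}E_{V_n}(g).
\]
Insert first a fixed compactly supported $g$. Then insert its translates $g(\cdot-u_n)$ with $u_n$ from Lemma \ref{lem:limits}(b), which are asymptotically orthogonal to $\psi_n$. Lemmas \ref{lem:limits} and \ref{lem:cont}(a) yield
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\gap(K_n)\le\gamma_s\wedge\inf_{z\in\mathcal Z}\lambda_0(V_z).
\end{equation}
The same argument for $V_G$, with translates tending to infinity along a ray and Lemma \ref{lem:cont}(b), shows $\gamma_s\le\frac12$.

\emph{Part 1, lower bound.} Let $\lambda_*$ be the infimum of $\lambda_0(V_z+b\cdot u)$ over $z\in\mathcal Z$ and $b\in\R^d$. By Lemma \ref{lem:cont}(a) and a diagonal argument, there are $R_n\to\infty$ such that $|E_{V_n}(g)-E_{V_G}(g)|\le o(1)\|g\|^2$ uniformly over $g$ supported in $B(0,2R_n)$. Choose $\mathcal O(1/R_n)$-Lipschitz functions $\chi_0,\chi_1$ with $\chi_0^2+\chi_1^2=1$, $\chi_0=1$ on $B(0,R_n)$ and $\chi_0=0$ outside $B(0,2R_n)$.

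Let $\|g\|=1$ and $g\perp\psi_n$. All error terms below are uniform in $g$. Lemma \ref{lem:ims} gives
\[
E_{V_n}(g)\ge E_{V_n}(\chi_0g)+E_{V_n}(\chi_1g)-o(1).
\]
Since $\langle\chi_0g,\psi\rangle=\langle g,\chi_0\psi-\psi_n\rangle=o(1)$, the first term is at least $\gamma_s\|\chi_0g\|^2-o(1)$.

For the second term fix $t>0$. Let $\mu_n$ be the infimum of $E_{V_n}$ over unit vectors supported in some ball $B(y,t)$ with $|y|\ge R_n-t$. Applying Lemmas \ref{lem:limits}(c) and \ref{lem:cont} to almost minimizing centres shows $\liminf_n\mu_n\ge\frac12\wedge\lambda_*$. Take $\eta\in C_c^\infty(B(0,1))$ with $\|\eta\|=1$, and apply Lemma \ref{lem:ims} to the family $\eta_y:=t^{-d/2}\eta((\cdot-y)/t)$, $y\in\R^d$, with $\kappa=\|\nabla\eta\|/t$. The function $\eta_y\chi_1g$ vanishes unless $|y|\ge R_n-t$. Hence
\[
E_{V_n}(\chi_1g)\ge\int E_{V_n}(\eta_y\chi_1g)\,\dd y-Ct^{-2}\ge\mu_n\|\chi_1g\|^2-Ct^{-2}.
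\]
Letting $n\to\infty$ and then $t\to\infty$, and using $\gamma_s\le\frac12$, we get
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\gap(K_n)\ge\gamma_s\wedge\lambda_* .
\end{equation}
If every $\nabla^2U(z)$, $z\in\mathcal Z$, has a negative eigenvalue, then $\lambda_*>0$ by Lemma \ref{lem:quad}(b) and compactness of $\mathcal Z$. If one of them is positive semi-definite, \eqref{eq:upper} and Lemma \ref{lem:quad}(a) give $\gap(K_n)\to0$. If all are invertible, a translation removes the term $b\cdot u$, so \eqref{eq:upper} and \eqref{eq:lower} match.

\emph{Part 2.} The acceptance probability is $1\wedge\exp(n[D_n(x')-D_n(y')])$, where
\[
D_n(x'):=U_n(x')-\tfrac12(x'-x_n)^\top H_n(x'-x_n)\ \longrightarrow\ D(x'):=U(x')-\tfrac12(x'-x_\star)^\top H_\star(x'-x_\star)
\]
locally uniformly. Put $z_0:=z$ and $z_{j+1}:=x_\star+\rho(z_j-x_\star)$. Since $D(z_0)<0=\lim_jD(z_j)$, there is a $j$ with $D(z_j)<D(z_{j+1})$. Hence there are $c>0$ and $0<\varepsilon<|z_j-x_\star|/2$ such that, for large $n$,
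\[
D_n(y')-D_n(x')\ge c\qquad\text{if }|x'-z_j|\le\varepsilon\text{ and }|y'-z_{j+1}|\le3\varepsilon .
\]
From $S:=\{x:|x'-z_j|\le\varepsilon\}$, the proposal satisfies $|y'-z_{j+1}|\le3\varepsilon$ except with exponentially small probability. So $\sup_{x\in S}K_n(x,S^c)$ is exponentially small. As $0<\pi_n(S)\to0$, the test function $\mathbf 1_S$ proves the bound. Finally, if $\nabla^3U(x_\star)\ne0$, the leading Taylor term of $D$ at $x_\star$ is a nonzero cubic form, so $D$ takes negative values.
\end{proof}

\subsection{Extension to nonlinear manifolds}

\subsubsection{Failure of Gaussian random walks}

\begin{theo}\label{thm:nogo}
Let $\pi_0$ have a continuous positive density. Let $M:=\{U=0\}$ be a compact $C^2$ submanifold without boundary, of codimension $m\in\{1,\dots,d-1\}$, and let $U\ge c\,(1\wedge\dist(\cdot,M)^2)$ for some $c>0$. Then there is a $C<\infty$ such that, for all $n\ge2$ and all measurable covariance fields $\Sigma_n$, the MH kernel with proposal $\Nv(x,\Sigma_n(x))$ satisfies
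\[
\gap(K_n)\le C\sqrt{\log n/n}.
\]
\end{theo}
\begin{proof}
\emph{A convex barrier.} We construct $p\in M$ and $\phi\in C^2(\R^d)$ such that $\nabla^2\phi\succeq I$, $\phi\le0$ on $M$, and $\phi=0$ on $M$ near $p$. Let $p$ maximize $|x|$ on $M$ and put $\phi_0(x):=|x|^2-|p|^2$. Near $p$, $M$ is a graph, so there is a local $C^2$ retraction $\varrho$ onto $M$. The function $h:=-\phi_0\circ\varrho$ is nonnegative and vanishes at $p$. On a small ball $B(p,r_1)$ we thus have $\nabla^2h\succeq-\frac12I$, $h\le C|x-p|^2$ and $|\nabla h|\le C|x-p|$.

Let $\chi(x):=\chi_0(\varepsilon\log(|x-p|/r_1))$, where $\chi_0\colon\R\to[0,1]$ is smooth, equals one on $(-\infty,-2]$ and vanishes on $[-1,\infty)$. Then $|x-p||\nabla\chi|+|x-p|^2\|\nabla^2\chi\|\le C\varepsilon$. For small $\varepsilon$, the function $\phi:=\phi_0+\chi h$ therefore has $\nabla^2\phi\succeq I$. On $M$ it equals $(1-\chi)\phi_0$, as required.

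\emph{The test function.} Fix $r_2>0$ so small that $\phi=0$ on $M\cap B(p,2r_2)$ and $M\not\subset B(p,2r_2)$. Let $f(x):=\max\{0,r_2-|x-p|\}$. Near $M$ we have $U\asymp\dist(\cdot,M)^2$. For small $t$, the $t$-neighbourhood of any nonempty relatively open part of $M$ has volume of order $t^m$. Hence $Z_n\asymp n^{-m/2}$, and $\inf_n\pi_n(O)>0$ for every open $O$ meeting $M$. In particular $\inf_n\Var_{\pi_n}(f)>0$.

Moreover, for large $C_1$ and large $n$, the tube $M_n:=\{\dist(\cdot,M)\le C_1\sqrt{\log n/n}\}$ has $\pi_n(M_n^c)\le1/n$. For some $\epsilon_n=\mathcal O(\sqrt{\log n/n})$ we have $\phi\le\epsilon_n$ on $M_n$ and $|\phi|\le\epsilon_n$ on $M_n\cap\operatorname{supp}f$. By reversibility,
\begin{equation}\label{eq:nogo}
\E_{K_n}(f)\le\frac{2r_2^2}n+\sup_{x\in M_n}\mathbb E\big[|Y-x|^2\mathbf 1_{\{|\phi(Y)|\le\epsilon_n\}}\big],\qquad Y\sim\Nv(x,\Sigma_n(x)).
\end{equation}

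\emph{Estimate along a ray.} Write $Y=x+\Sigma_n(x)^{1/2}\xi$ with standard normal $\xi$, and condition on $\xi/|\xi|$. Unless $Y=x$, we then have $Y=x+te$ with a fixed unit vector $e$, where $t$ is a multiple of a $\chi_d$ variable. The density of $t$ is at most $b_d/t$, with $b_d$ depending only on $d$.

Put $g(t):=\phi(x+te)$ and $J:=\{t\geq0:|g(t)|\le\epsilon_n\}$. Strong convexity gives $tg'(t)\ge g(t)-g(0)+t^2/2\ge t^2/2-2\epsilon_n$ on $J$. So $g'(t)\ge t/4$ on the compact set $J':=J\cap[\sqrt{8\epsilon_n},\infty)$, and $g$ is increasing on its convex hull. Therefore
\[
\int_Jt\,\dd t\le4\epsilon_n+4\int_{J'}g'(t)\,\dd t\le12\epsilon_n .
\]
The expectation in \eqref{eq:nogo} is thus at most $12b_d\epsilon_n$. This proves the claim for large $n$, and enlarging $C$ covers all $n\geq2$.
\end{proof}

\subsubsection{Main result}

\begin{theo}[Robust spectral gap for nonlinear manifolds]\label{thm:main}
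Let $\pi_0=\Nv(0,I_d)$ and let Assumption \ref{as:curved} hold. The kernel $K_n$ of Algorithm \ref{alg} is $\pi_n$-reversible and positive semi-definite. Put
\[
c_\star:=\frac\zeta{12}\Big(\frac{\lambda\sigma^2}{8(1+\sigma^2)}\Big)^{m/2},
\]
which depends only on $m,\lambda,\Lambda,L,R,\delta,\zeta$ and $\tau$.
\begin{enumerate}
\item For $s=1$ and all $n\in\mathbb N$ and $x\in\R^d$, we have $K_n(x,\cdot)\ge c_\star\pi_n$. Consequently
\[
\gap(K_n)\ge c_\star,\qquad\sup_{x\in\R^d}d_{\rm TV}(K_n^j(x,\cdot),\pi_n)\le(1-c_\star)^j\quad\forall j\in\mathbb N.
\]
If $s$ is drawn independently in each transition with $\mathbb P(s=1)=\varepsilon$, the same holds with $\varepsilon c_\star$.
\item Let $s\in(0,1)$ be fixed, and let $Y_x\sim\Nv(\beta\rho x,(1-\beta^2\rho^2)I)$. If
\begin{equation}\label{eq:down}
\liminf_{|x|\to\infty}\mathbb P\big(U(Y_x)\le U(x)\big)>0,
\end{equation}
then $\inf_n\gap(K_n)>0$.
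\end{enumerate}
\end{theo}

Condition \eqref{eq:down} holds, for instance, if $U(x)/|x|^q$ has a finite positive limit at infinity for some $q>0$.

\begin{proof}
Let $\mu:=\Nv(0,\beta^{-1}I)$, for which $Q_s$ is a pCN kernel. Gaussian conditioning gives
\[
\pi_0(\dd x)\,\Nv(x,\sigma^2I)(\dd a)=\mu(\dd a)\,\Nv(\beta a,\beta\sigma^2I)(\dd x).
\]
The measures $\Nv(\beta a,\beta\sigma^2I)$ and $G_a$ have the same marginal on $N_a^\perp$. Their conditional densities on $N_a$ are $p_a$ and $\frac12(p_a+\ell_{a,w})$. Hence
\begin{equation}\label{eq:joint}
Z_n\,\pi_n(\dd x)\,\Nv(x,\sigma^2I)(\dd a)=W_n(a,x)\,G_a(\dd x)\,\mu(\dd a).
\end{equation}
So the accepted moves have the form \eqref{eq:flux}, and Lemma \ref{lem:pos} applies.

Call a pair $(a,x)$ \emph{close} if $|a-x|_{\rm w}\le\eta:=\lambda r/(2\Lambda)$. For $a\sim\Nv(x,\sigma^2I)$ we have $\mathbb E|a-x|_{\rm w}^2=\sigma^2\tau^2\le\eta^2/2$. So $(a,x)$ is close with probability at least $\frac12$. By Lemma \ref{lem:weight} below, all close pairs satisfy
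\[
W_n(a,x)\le\overline W_n:=3\Big(\frac8{\lambda\beta\sigma^2n}\Big)^{m/2}.
\]

\emph{Part 1.} We adapt the bounded weight argument for independence samplers \cite{MT}. If $(a,x)$ and $(a',y)$ are both close, the acceptance probability is at least $W_n(a',y)/\overline W_n$. For $s=1$, $a'\sim\mu$ is independent of $a$. By \eqref{eq:joint} and Assumption \ref{as:curved}(c), for every Borel set $A$,
\begin{equation}\label{eq:minor}
K_n(x,A)\ge\frac12\iint\mathbf 1_A(y)\mathbf 1_{\{(a',y)\text{ close}\}}\frac{W_n(a',y)}{\overline W_n}\,G_{a'}(\dd y)\,\mu(\dd a')
\ge\frac{Z_n}{4\overline W_n}\pi_n(A)\ge c_\star\pi_n(A).
\end{equation}
Thus $K_n=c_\star\pi_n+(1-c_\star)K_n'$ with a $\pi_n$-invariant kernel $K_n'$, which gives both bounds. For random $s$ the kernel is a mixture that contains this one with weight $\varepsilon$.

\emph{Part 2.} Constants below do not depend on $n$. We first bound the acceptance probability far out. Choose $\kappa,R_0>0$ such that the probability in \eqref{eq:down} is at least $2\kappa$ for $|x|\ge R_0$. With probability $\frac12$, step 3 uses the prior component. Conditionally on this, $y=w+v$ has the law of $Y_x$, and $\ell_{a',w}(v)/p_{a'}(v)$ has mean one. By Markov's inequality, with overall probability at least $\kappa/2$, this ratio is at most $1/\kappa$ and $U(y)\le U(x)$. On that event \eqref{eq:W} gives $W_n(a',y)/W_n(a,x)\ge\kappa/(1+\kappa)$. So the chain accepts with probability at least $\alpha_0:=\kappa^2/(2+2\kappa)$ when $|x|\ge R_0$.

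Next, $|y|\le\rho|x|+\Xi$ for a random variable $\Xi\ge0$ whose mean is bounded in $x$ and $n$. Indeed, the Newton correction is used only if its length is at most $4r$, and all Gaussian perturbations have uniformly bounded covariance. For $\Psi(x):=1+|x|$ it follows that
\[
K_n\Psi(x)-\Psi(x)\le-\alpha_0(1-\rho)|x|\mathbf 1_{\{|x|\ge R_0\}}+C .
\]
Hence $K_n\Psi\le(1-\theta)\Psi+b\mathbf 1_B$ for some $\theta,b>0$ and a ball $B$. Integration against $\pi_n$ gives $\pi_n(B)\ge\theta/b$.

If $x,y\in B$ and $(a,x)$, $(a',y)$ are close, then $a,a'$ lie in a fixed bounded set. There the density of $Q_s(a,\cdot)$ with respect to $\mu$ is bounded below. As in \eqref{eq:minor}, we get $K_n(x,\cdot)\ge c\,\pi_n(\cdot\cap B)$ for $x\in B$ and some $c>0$.

We finish with the Lyapunov argument of \cite{BBCG,TM}. Reversibility and the inequality $2f(x)f(y)\le f(x)^2\frac{\Psi(y)}{\Psi(x)}+f(y)^2\frac{\Psi(x)}{\Psi(y)}$ yield
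\[
\E_{K_n}(f)\ge\int f^2\Big(1-\frac{K_n\Psi}\Psi\Big)\dd\pi_n\ge\theta\Var_{\pi_n}(f)-b\int_Bf^2\dd\pi_n .
\]
Subtract a constant so that $\int_Bf\,\dd\pi_n=0$. The minorization on $B$ then gives $\E_{K_n}(f)\ge c\,\pi_n(B)\int_Bf^2\dd\pi_n$. Therefore $\gap(K_n)\ge\theta/(1+b^2/(c\theta))$.
\end{proof}

\begin{cor}[General priors]\label{cor:prior}
Let $\pi_0$ have a density $h$ with respect to $\Nv(0,I_d)$. Let Assumption \ref{as:curved} hold, and let $h\le B$ on $D:=\{U\le\delta\}$. Let $K_n$ be the kernel of Algorithm \ref{alg} with $s=1$ and weights $h(x)W_n(a,x)$. Let $K_n^0$ be the MH kernel that proposes from $\pi_0$. Then $\widehat K_n:=\frac12(K_n+K_n^0)$ satisfies $\inf_n\gap(\widehat K_n)>0$.
\end{cor}
\begin{proof}
We work on $\{h>0\}$. Identity \eqref{eq:joint} holds with the new weights, so $\widehat K_n$ is reversible. As in \eqref{eq:minor}, $K_n(x,\cdot)\ge(c_\star/B)\pi_n(\cdot\cap D)$ for $x\in D$. For $x\notin D$ we have $K_n^0(x,D)=\pi_0(D)$. Also $\pi_n(D)\ge\pi_0(D)>0$. Hence $\widehat K_n^2(x,\cdot)\ge\varepsilon\,\pi_n(\cdot\mid D)$ for all $x$, with $\varepsilon>0$ independent of $n$. For centred $f$ this gives $\|f\|^2-\|\widehat K_nf\|^2=\E_{\widehat K_n^2}(f)\ge\frac\varepsilon2\|f\|^2$.
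\end{proof}

This covers all targets in the main theorem of \cite{RS}, after subtracting $\min U$. For concentration at a point, $D$ lies in a small ball around the nondegenerate minimizer when $\delta$ is small, and the hypotheses hold with $m=d$. If $U$ is smooth only on the support of the prior, one computes $N_a$ and $\ell_{a,w}$ from any $C^2$ function that agrees with $U$ on a slightly larger ball. The proofs are unchanged. For a linear manifold, the same reasoning applies to the $m$ informed coordinates after whitening.

\subsubsection{Auxiliary result}

The weight bound rests on the following observation. The slice $x+N_a$ need not contain a minimizer of $U$. It suffices that $U$ is nonnegative and is strongly convex on the slice near $x$.

\begin{lem}\label{lem:weight}
Under Assumption \ref{as:curved}, $|a-x|_{\rm w}\le\eta=\lambda r/(2\Lambda)$ implies $W_n(a,x)\le\overline W_n$.
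\end{lem}
\begin{proof}
At any point of $\{U\le\delta\}$, (a) and (b) give $\lambda\le\Lambda$ and $m\lambda^2\le\sum_i|\nabla^2U\,e_i|^2\le\Lambda^2\tau^2$, where $(e_i)$ is the standard basis. Hence $\eta\le r/2$ and $\sigma^2\le r^2/(9m)$.

If $U(x)>\lambda r^2/4$, then \eqref{eq:W} and $\sup_{t>0}t^{m/2}e^{-t}=(m/2e)^{m/2}$ give
\[
W_n(a,x)\le2\Big(\frac{2m}{e\lambda r^2n}\Big)^{m/2}\le\overline W_n .
\]
Now let $U(x)\le\lambda r^2/4$, which is less than $\delta$. Write $x=w+v$ with $v=\Pi_ax$, and put $u(\cdot):=U(w+\cdot)$ on $N_a$.

\emph{Convexity on the slice.} By Weyl's inequality, $H_a\succeq(\lambda-L\eta)I\succeq\frac78\lambda I$. On $\Delta:=\{\tilde v\in N_a:|\tilde v-v|\le4r\}$ we have $\|\nabla^2u-H_a\|\le L(4r+\eta)\le\lambda/4$. So $\nabla^2u\succeq\frac12H_a$ and $\nabla^2u\succeq\frac\lambda2I$ on $\Delta$. Let $v_*$ minimize $u$ on $\Delta$. As $u(v_*)\ge0$,
\begin{equation}\label{eq:growth}
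U(x)\ge\tfrac14|H_a^{1/2}(v-v_*)|^2,\qquad U(x)\ge\tfrac\lambda4|v-v_*|^2 .
\end{equation}
Thus $|v-v_*|\le r$. In particular $\nabla u(v_*)=0$, and the closed ball of radius $2r$ around $v_*$ lies in $\Delta$.

\emph{Newton's method.} Since $\Pi_a$ commutes with $\nabla^2U(a)$,
\[
|v_0-v|=|\Pi_a(a-x)|\le\tfrac2\lambda|\nabla^2U(a)(a-x)|\le\tfrac{2\Lambda}\lambda\eta=r .
\]
So the errors $\epsilon_j:=|v_j-v_*|$ satisfy $\epsilon_0\le2r$. As long as $\epsilon_j\le2r$, the next step is defined and Taylor's formula gives $\epsilon_{j+1}\le(L/\lambda)\epsilon_j^2$. Since $2rL/\lambda\le1/16$, induction yields $\epsilon_j\le2r\,16^{1-2^j}$. For $k=k_n\geq1$ we conclude that $|v_k-v_0|\le4r$ and
\[
\epsilon_k^2\le4r^2\,2^{-2^k}\le(n\Lambda)^{-1}.
\]
In particular, $\ell_{a,w}$ is the density of $\Nv(v_k,\frac4nH_a^{-1})$.

\emph{The weight.} By \eqref{eq:growth},
\[
\tfrac n8|H_a^{1/2}(v-v_k)|^2\le\tfrac n4|H_a^{1/2}(v-v_*)|^2+\tfrac n4\Lambda \epsilon_k^2\le nU(x)+\tfrac14 .
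\]
Hence $\ell_{a,w}(v)\ge(n\lambda/16\pi)^{m/2}e^{-nU(x)-1/4}$. Together with $p_a\le(2\pi\beta\sigma^2)^{-m/2}$ and $2e^{1/4}\le3$, this proves the claim.
\end{proof}

\subsubsection{Optimality of the cost}

A \emph{$T$-query sampler} is a randomized procedure that, given $n$ and the current state, evaluates $(U,\nabla U,\nabla^2U)$ at no more than $T$ adaptively chosen points and returns the next state. It has no other access to $U$, so precomputation depending on $U$ is excluded. On any class of potentials satisfying Assumption \ref{as:curved} with common constants, Theorem \ref{thm:main} achieves $T/\gap(K_n)=\mathcal O(\log\log n)$. Doubly logarithmic lower bounds are known for other problems, such as zero finding \cite{NRW} and univariate log-concave sampling \cite{CGLLR}.

\begin{theo}\label{thm:cost}
Let $d=2$, $m=1$, $\mathcal C=I$ and $\pi_0=\Nv(0,I_2)$. There are a constant $C$ and a class $\mathcal U$ of potentials, each vanishing exactly on a connected curve and satisfying Assumption \ref{as:curved} with common constants, such that the following holds for $n\geq3$. If a $T$-query sampler is $\pi_n$-reversible with gap at least $\gamma>0$ for every $U\in\mathcal U$, then
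\[
T/\gamma\ge\tfrac1{13}\log\log n-C .
\]
\end{theo}
\begin{proof}
\emph{The class.} Fix smooth functions $\varphi,\chi\colon\R\to[0,1]$ with $\varphi=1$ on $[-\frac12,\frac12]$, $\operatorname{supp}\varphi\subset(-1,1)$, $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $0<\delta_0<1/200$ and $\delta_{j+1}:=\delta_j^5$. For $J\geq0$ and $\theta_0,\dots,\theta_{J-1}\in[-1,1]$, put $t_0:=0$, $t_{j+1}:=t_j+\theta_j\delta_j^4$, $I_j:=[t_j-\delta_j,t_j+\delta_j]$ and
\[
F(x):=x_2-\chi(x_1)\sum_{j<J}\theta_j\delta_j^4\,\varphi\Big(\frac{x_2-t_j}{\delta_j}\Big),\qquad U:=\tfrac12F^2 .
\]
Let $\mathcal U$ consist of all these potentials. The interval $I_{j+1}$ lies in the middle half of $I_j$. Hence $F=x_2-t_J$ on $B:=[1,\infty)\times I_J$, whereas $F=x_2$ on $A:=\{x_1\le0\}$.

Since $\sum_j\delta_j\le2\delta_0$, we can fix $\delta_0$ so small that all partial derivatives of $F-x_2$ up to order three are bounded by $\frac12$. Then $\partial_2F\ge\frac12$, so $\{U=0\}$ is a graph over the $x_1$-axis. Assumption \ref{as:curved}(a) holds with $\delta=1/32$ and $\lambda=1/8$, and (b) holds with $R=1$ and absolute constants. Integrating over $A$ for the lower bound, and substituting $F$ for $x_2$ for the upper bound, we get
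\[
\tfrac12(1+n)^{-1/2}\le Z_n\le2n^{-1/2}.
\]
This gives (c) and $\pi_n(A)\ge1/6$.

\emph{What the gap forces.} Let $l:=\lceil7/\gamma\rceil$ and $J:=lT+1$. Suppose that $\delta_J\ge n^{-1/2}$. Integration over $x_1\ge1$, $|x_2-t_J|\le n^{-1/2}$ gives
\[
\pi_n(B)\ge\pi_0(x_1\ge1)(2\pi)^{-1/2}e^{-1}\ge1/50.
\]
Start the chain from $\pi_n(\cdot\mid A)$, which does not depend on the $\theta_j$. By the spectral gap, for every choice of the $\theta_j$,
\begin{equation}\label{eq:hit}
\mathbb P(X_l\in B)\ge\pi_n(B)-(1-\gamma)^l/\pi_n(A)\ge1/100 .
\end{equation}

\emph{What the queries allow.} Now let the $\theta_j$ be independent and uniform on $[-1,1]$. Let $z_1,\dots,z_{J-1}$ be the points queried in $l$ transitions, padded if necessary, and let $z_J:=X_l$. Let $\hat z_i$ be the corresponding point when the sampler is run with the same initial state and random numbers, but with only the terms $j\le i-2$ in $F$. Both $\hat z_i$ and $t_{i-1}$ are functions of variables independent of $\theta_{i-1}$. Therefore
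\[
\mathbb P(\hat z_i\in\R\times I_i)\le\delta_i/\delta_{i-1}^4=\delta_{i-1}.
\]
If $z_j\notin\R\times I_j$ for all $j<i$, then these points lie outside $\R\times I_{i-1}$. There the omitted terms vanish with their derivatives, so $z_i=\hat z_i$. Summing over the first $i$ with $z_i\in\R\times I_i$ gives $\mathbb P(X_l\in B)\le2\delta_0<1/100$, contradicting \eqref{eq:hit}.

Hence $\delta_0^{5^J}<n^{-1/2}$. Since $J\le8T/\gamma+1$ and $8\log5<13$, the claim follows.
\end{proof}

\appendix
\section{Localization of random walk Metropolis kernels}

Let $q$ be the density of $\Nv(0,s^2I_d)$. For continuous $V\colon\R^d\to\R$ put
\[
a_V(u):=\int q(v-u)\big(1\wedge e^{V(u)-V(v)}\big)\dd v,\qquad S_V(u,v):=q(v-u)e^{-|V(u)-V(v)|/2}.
\]
For $g\in L^2(\R^d)$, $\omega:=e^{-V}$ and $f:=g/\sqrt\omega$, define
\begin{equation}\label{eq:form}
\begin{aligned}
E_V(g)&:=\frac12\iint q(v-u)\,[\omega(u)\wedge\omega(v)]\,(f(u)-f(v))^2\,\dd u\,\dd v\\
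&\phantom{:}=\int a_Vg^2\,\dd u-\iint S_V(u,v)g(u)g(v)\,\dd u\,\dd v .
\end{aligned}
\end{equation}
Then $\lambda_0(V)=\inf_{\|g\|=1}E_V(g)$. Adding a constant to $V$ does not change $E_V$. Since $0\le E_V(g)\le2\|g\|^2$, compactly supported $g$ suffice in the variational formulas for $\lambda_0$ and $\gamma_s$.

\begin{lem}\label{lem:cont}
Let $B$ be a ball and let the $\widetilde V_n$ be continuous. The following limits are uniform over unit vectors $g$ supported in $B$.
\begin{enumerate}
\item[(a)] If $\widetilde V_n\to V$ locally uniformly, then $E_{\widetilde V_n}(g)-E_V(g)\to0$.
\item[(b)] If $(\widetilde V_n)$ is steep, then $E_{\widetilde V_n}(g)\to\frac12$.
\end{enumerate}
\end{lem}
\begin{proof}
The integrand of $a_{\widetilde V_n}$ and the kernel $S_{\widetilde V_n}$ are bounded by $q(v-u)$. In case (a), $a_{\widetilde V_n}\to a_V$ uniformly on $B$ and $S_{\widetilde V_n}\to S_V$ in $L^2(B\times B)$, which suffices.

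In case (b), let $u\mapsto e\cdot u$ be the linear limit. Then $\widetilde V_n(u+h)-\widetilde V_n(u)\to\pm\infty$ according to the sign of $e\cdot h\neq0$, uniformly in $u\in B$. By dominated convergence, $a_{\widetilde V_n}\to\frac12$ uniformly on $B$ and $S_{\widetilde V_n}\to0$ in $L^2(B\times B)$.
\end{proof}

The next lemma is a nonlocal form of the IMS localization formula, cf.\ \cite{Sim}.

\begin{lem}\label{lem:ims}
Let $(\chi_y)$ be a measurable family of bounded functions, indexed by a $\sigma$-finite measure space. Suppose that $\int\chi_y(u)^2\dd y=1$ and $\int(\chi_y(u)-\chi_y(v))^2\dd y\le\kappa^2|u-v|^2$ for all $u,v$. Then, for every $V$ and $g$,
\[
E_V(g)\ge\int E_V(\chi_yg)\,\dd y-\tfrac12\kappa^2s^2d\,\|g\|^2 .
\]
\end{lem}
\begin{proof}
By \eqref{eq:form},
\[
\int E_V(\chi_yg)\,\dd y-E_V(g)=\frac12\iint S_V(u,v)g(u)g(v)\int(\chi_y(u)-\chi_y(v))^2\dd y\,\dd u\,\dd v .
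\]
Now use $S_V(u,v)\le q(v-u)$, $2|g(u)g(v)|\le g(u)^2+g(v)^2$ and $\int|h|^2q(h)\,\dd h=s^2d$.
\end{proof}

\begin{lem}\label{lem:quad}
Let $V(u)=\frac12u^\top Au+b\cdot u$ with $A$ symmetric.
\begin{enumerate}
\item[(a)] If $A\succeq0$ and $b=0$, then $\lambda_0(V)=0$.
\item[(b)] If $\|A\|\le\Lambda$ and $A$ has an eigenvalue at most $-\mu<0$, then $\lambda_0(V)\ge c(d,s,\Lambda,\mu)>0$ for all $b$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\|\cdot\|_\omega$ for the norm of $L^2(\omega\,\dd u)$ and $\E(f):=E_V(f\sqrt\omega)$.

(a) For $t>0$, the function $f(u):=e^{-t|u|}$ lies in $L^2(\omega\,\dd u)$ and satisfies $(f(u)-f(v))^2\le t^2|u-v|^2(f(u)^2+f(v)^2)$. So $\E(f)\le t^2s^2d\,\|f\|_\omega^2$. Let $t\to0$.

(b) Let $e$ be a corresponding unit eigenvector. After a translation along $e$ we may assume $b\cdot e=0$. The map $Tu:=u+\operatorname{sign}(e\cdot u)\,e$, defined for $e\cdot u\neq0$, is injective and is a translation on each half-space. It satisfies $\omega(Tu)\ge \exp(\mu/2)\,\omega(u)$. Hence $\|f\circ T\|_\omega\le\exp(-\mu/4)\|f\|_\omega$, and
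\begin{equation}\label{eq:shift}
(1-\exp(-\mu/4))\,\|f\|_\omega\le\|f-f\circ T\|_\omega .
\end{equation}
To bound the right side, let $B_u:=\{v:|v-Tu|\le1,\ \nabla V(Tu)\cdot(v-Tu)\le0\}$. Its volume is at least half that of the unit ball. For $v\in B_u$ we have $|v-u|\le2$ and $\omega(v)\ge\exp(-\Lambda/2)\,\omega(Tu)$. So both $\omega(u)\wedge\omega(v)$ and $\omega(Tu)\wedge\omega(v)$ are at least $\exp(-\Lambda/2)\,\omega(u)$.

Average the inequality $(f(u)-f(Tu))^2\le2(f(u)-f(v))^2+2(f(Tu)-f(v))^2$ over $v\in B_u$. With $C=C(d,s,\Lambda)$ this gives
\[
\omega(u)(f(u)-f(Tu))^2\le C\,[\Gamma(u)+\Gamma(Tu)],\qquad\Gamma(u):=\int q(v-u)[\omega(u)\wedge\omega(v)](f(u)-f(v))^2\dd v .
\]
Since $\int\Gamma\circ T\,\dd u\le\int\Gamma\,\dd u=2\E(f)$, we get $\|f-f\circ T\|_\omega^2\le4C\,\E(f)$. Together with \eqref{eq:shift} this proves the claim.
\end{proof}

\end{document}
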